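# Round Complexity of Learning a Graph with Maximal Independent Set Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of an $n$-vertex graph of maximum degree at most $\Delta$ when queries are submitted in a limited number of rounds. A query is a vertex set, and its answer is an adversarially chosen maximal independent set of the induced subgraph. We determine the deterministic and the randomized query complexity, for every number of rounds and all $2\le\Delta<n$, within a factor $O(\log\Delta)$. One randomized round takes exactly $\Theta(\min\{n^2,\Delta^2\log n\})$ queries. This gives a negative answer to a question of Michel and Scott, who asked whether $O(\Delta^2\log(n/\Delta))$ queries suffice. Two deterministic rounds take $\min\{n^{1/2}\Delta^{3/2},\Delta^3\}$ queries up to logarithmic factors, so a second round gives no polynomial saving when $\Delta\le n^{1/3}$. In contrast, $O(\Delta^2\log(en/\Delta))$ queries suffice with two randomized or three deterministic rounds. Neither round count can be lowered.

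## 1 Introduction

Learning a hidden graph from experiments on subsets of its vertices is a basic problem in query learning. In the classical model, an experiment reports whether the chosen subset contains an edge (Alon et al., 2004; Angluin and Chen, 2008). Each answer carries one bit, so even a perfect matching takes $\Omega(n\log n)$ queries. Konrad, O'Sullivan and Traistaru (2025) introduced a stronger query that returns a maximal independent set (MIS) of the induced subgraph. With this query, a graph of bounded degree can be learned from logarithmically many experiments. Since experiments in one batch can run in parallel, a learner has two costs: the number of queries and the number of rounds.

The difficulty is that the oracle chooses which MIS to return. A pair is seen to be a non-edge when both endpoints occur in one answer. If the query contains a neighbor of either endpoint, the oracle can omit that endpoint. A single vertex can therefore be left with many unresolved pairs, each concealed by the neighbors of its other endpoint. If many such vertices form a clique, later queries must treat them one at a time.

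Earlier results concern three settings. For one randomized round, $O(\Delta^2\log n)$ queries suffice (Konrad et al., 2025) and $\Omega(\Delta^2\log(n/\Delta))$ are necessary (Michel and Scott, 2024). Michel and Scott's Problem 5.2 asks whether the smaller quantity is attainable. For one deterministic round, the same papers show that the complexity is $\min\{n^2,\Delta^3\}$ up to logarithmic factors. For unlimited rounds, Michel and Scott prove a lower bound of $\Omega(\Delta^2\log(n/\Delta)/\log\Delta)$. These results leave open what each additional round is worth.

We answer both questions. Table 1 gives the resulting bounds, where throughout the paper
$$L=\ln(en/\Delta).$$

| Learner | Rounds | Lower bound | Upper bound |
|---|---|---|---|
| Randomized | 1 | $\min\{n^2,\Delta^2\log n\}$ (Theorem 6) | $\min\{n^2,\Delta^2\log n\}$ |
| Randomized | $\ge2$ | $\Delta^2L/\log\Delta$ | $\Delta^2L$ (Theorem 20) |
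| Deterministic | 1 | $\min\{n^2,\Delta^3\log n/\log\Delta\}$ | $\min\{n^2,\Delta^3L\}$ |
| Deterministic | 2 | $\min\{\sqrt{n\Delta^3},\Delta^3\log n/\log\Delta\}$ (Theorem 9) | $\min\{\sqrt{n\Delta^3L},\Delta^3L\}$ (Theorem 19) |
| Deterministic | $\ge3$ | $\Delta^2L/\log\Delta$ | $\Delta^2L$ (Theorem 17) |

*Table 1: Numbers of queries, with absolute constants omitted. Entries without a theorem number follow from earlier work (Proposition 1) or from querying all pairs. In every row the two bounds are within a factor $O(\log\Delta)$.*

The contributions are the following.

- **Worst-case lower bounds.** We find the one-round randomized complexity up to a constant factor, which resolves Problem 5.2 of Michel and Scott in the negative. We also prove a lower bound for two deterministic rounds over the whole range of $\Delta$.
- **Three-round query design.** Three deterministic rounds achieve $O(\Delta^2L)$ queries. In particular, three rounds suffice for the improvement over $\Delta^3\log(n/\Delta)$ requested in their Problem 5.3.
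- **Two-round query design.** Two randomized rounds achieve $O(\Delta^2L)$ queries. Two deterministic rounds match our lower bound within $O(\sqrt L)$ when $n\le\Delta^3$, and within $O(\log\Delta)$ always.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 proves the lower bounds. Sections 5 and 6 give the three-round and two-round designs. Section 7 lists the remaining gaps.

## 2 Related Work

### 2.1 Learning graphs from queries

**Edge-detecting and component queries.** Edge-detecting queries have been studied for matchings (Alon et al., 2004) and for general graphs (Angluin and Chen, 2008). Abasi and Bshouty (2019) prove trade-offs between queries and rounds in that model. Harviainen and Parviainen (2025) study an oracle that returns connected components. For bounded treewidth, they first learn a supergraph and then prune it in a second round.

**MIS queries.** The closest papers are Konrad et al. (2025) and Michel and Scott (2024). From the former we use two observations: isolated vertices must appear in an answer, and a neighbor can conceal a pair. From the latter we use the hard core of their instances, a clique with a common neighborhood, and the reduction to cover-free families. Our lower bounds require many pairs to be concealed at once within the degree budget. For two rounds, these pairs must also be expensive to resolve after the learner has seen the first answers.

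### 2.2 Combinatorial designs for experiments

**Group testing.** Deterministically finding $d$ defectives among many items takes nearly quadratically many tests in $d$ with one round (D'yachkov and Rykov, 1982; Füredi, 1996). With two rounds, the dependence becomes linear (De Bonis, Gąsieniec and Vaccaro, 2005). The first round produces a short candidate list, a property now called list-disjunctness (Indyk, Ngo and Rudra, 2010). Our first two separating systems adapt this idea. Theorem 9 shows that the two-round conclusion does not carry over to MIS queries.

**Independent sets and induced matchings.** Alon (1986) covers the non-edges of a bounded-degree graph by sampling and pruning vertex sets. Lokshtanov et al. (2020) prune along a degeneracy order. We modify their rule so that it keeps induced stars. In causal experiment design, Kocaoglu, Shanmugam and Bareinboim (2017) and Xu and Zhang (2025) use a strong edge coloring of a previously learned graph to test many adjacent pairs in one experiment. We use this technique in the last round of each design.

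## 3 Preliminaries and Problem Description

### 3.1 Preliminary Graph Definitions

All graphs are simple and have vertex set $V$, with $|V|=n$. We write $N_G(v)$ for the neighborhood of $v$ and $G[Q]$ for the subgraph induced by $Q$. In an oriented graph, $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ are the in- and out-neighborhoods of $v$. An MIS is an independent set that is maximal under inclusion.

We assume $2\le\Delta<n$, so $1<L\le n/\Delta$. The number of subsets of $V$ with at most $\Delta$ elements is at most $(en/\Delta)^\Delta=e^{\Delta L}$. All asymptotic notation hides absolute constants.

### 3.2 Problem Description

An *oracle* for $G$ is any function that assigns to each $Q\subseteq V$ an MIS of $G[Q]$. The learner knows $V$ and knows that $G$ has maximum degree at most $\Delta$. An *$r$-round learner* submits $r$ batches of queries, each depending only on earlier answers, and then outputs a graph.

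Let $D_r(n,\Delta)$ be the least worst-case number of queries of a deterministic $r$-round learner that is correct for every such graph and every oracle. Define $R_r(n,\Delta)$ likewise for randomized learners that succeed with probability at least $1/2$ for every graph and oracle. Computation is not charged.

**Proposition 1 (known bounds).** *The following hold for every $r$.*

1. *(Konrad et al., 2025)* $R_1=O(\Delta^2\log n)$, $D_1=O(\Delta^3L)$, *and* $R_r=\Omega(\Delta^2)$.
2. *(Michel and Scott, 2024)* $R_1=\Omega(\Delta^2\log(n/\Delta))$, $R_r=\Omega(\Delta^2\log(n/\Delta)/\log\Delta)$, *and* $D_1=\Omega(\min\{n^2,\Delta^3\log n/\log\Delta\})$.

### 3.3 Disjunct Families and Random Splits

A family of subsets of $X$ is *$d$-disjunct* if, for every $x\in X$ and $Y\subseteq X\setminus\{x\}$ with $|Y|\le d$, some member contains $x$ and misses $Y$. Let $t(d,M)$ be the least size of such a family when $|X|=M$.

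**Lemma 2.**

1. *(Bassalygo; see D'yachkov and Rykov, 1982)* $t(d,M)\ge\min\{M,\binom{d+2}{2}\}$.
2. *(Füredi, 1996; in this form, Michel and Scott, 2024, Theorem 1.7) If $2\le d<M$, then* $t(d,M)=\Omega(\min\{M,d^2\log M/\log d\})$.

*Proof of part 1.* We use induction on $d$. The case $d=0$ is immediate. If every singleton is a member, there are at least $M$ members. Otherwise choose $x$ such that $\{x\}$ is not a member. Then $x$ lies in at least $d+1$ members, since otherwise one further element from each would form a violating set $Y$. The members avoiding $x$ are $(d-1)$-disjunct on $X\setminus\{x\}$. Hence there are at least $d+1+\min\{M-1,\binom{d+1}{2}\}$ members. ∎

**Lemma 3.** *Place each element of a set $S$ in one of two classes $X$ and $K$, independently and uniformly. Call $S$ balanced if $|S\cap X|\le3|S\cap K|$. Then*
$$|S|\Pr(S\text{ is unbalanced})\le3,\qquad |S|^2\Pr(S\text{ is unbalanced})\le35.$$

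*Proof.* Let $s=|S|$. An unbalanced set has $|S\cap K|<s/4$. By Hoeffding's inequality, this has probability at most $e^{-s/8}$. The maxima of $se^{-s/8}$ and $s^2e^{-s/8}$ are $8/e$ and $256/e^2$. ∎

We also use Harris's inequality (Harris, 1960): for increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.

## 4 Lower Bounds on $R_1$ and $D_2$

Both lower bounds use the same oracle.

**Definition 4 (Hidden pair).** Let $K$ be an independent set of $G$. The *$K$-first oracle* scans a query in a fixed order that begins with the vertices of $K$, and accepts each vertex that has no accepted neighbor. A pair $\{u,x\}\subseteq V\setminus K$ is *hidden* from a query family $\mathcal Q$ if every $Q\in\mathcal Q$ containing $u$ and $x$ also contains a vertex of $K$ adjacent to $u$ or $x$.

**Lemma 5.** *Adding or deleting edges on any collection of hidden pairs does not change the answers of the $K$-first oracle to $\mathcal Q$.*

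*Proof.* On a query $Q\in\mathcal Q$, the oracle accepts all of $Q\cap K$ and rejects their neighbors. The rest of its answer depends only on the graph induced by the remaining vertices of $Q$. These vertices contain no hidden pair. ∎

**Example.** Take $K=\{y,z\}$ and the edges $uy$ and $xz$. The queries $\{u,x,y\}$ and $\{u,x,z\}$ receive the answers $\{x,y\}$ and $\{u,z\}$, whether or not $ux$ is an edge.

### 4.1 Lower Bound for One Randomized Round

**Theorem 6.** $R_1(n,\Delta)=\Theta(\min\{n^2,\Delta^2\log n\})$.

*Proof.* The upper bound follows from Proposition 1 and from querying all pairs. Proposition 1 also gives the lower bound when $\Delta<\sqrt n$. We may therefore assume that $\Delta\ge\sqrt n$ and that $n$ is large. Suppose that a one-round learner uses
$$T\le10^{-5}\min\{n^2,\Delta^2\ln n\}$$
queries.

*The instance.* Split $V$ uniformly at random into $X$ and $K$. Make each pair with at least one endpoint in $X$ an edge, independently, with probability $p=\Delta/(4n)$. Use the $K$-first oracle. The probability that some degree exceeds $\Delta$ is at most $n(e/4)^\Delta=o(1)$. A valid learner must therefore succeed on this instance with probability at least $1/2-o(1)$.

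Fix the learner's coins, and hence its query family $\mathcal Q$. We show that it succeeds with probability at most $0.01+o(1)$.

*Many pairs are cheap to hide.* Give each nonempty balanced query the weight
$$w(Q)=\frac{2}{(p|Q\cap K|)^2}.$$
Call an ordered pair of distinct vertices of $X$ *good* if all queries containing it are balanced and their total weight is at most $\frac14\ln n$.

By Lemma 3 and Markov's inequality, with probability at least $0.99$ at most $3500T\le0.035n^2$ ordered pairs lie in an unbalanced query. Summing over nonempty balanced queries gives
$$\sum_Q|Q\cap X|^2w(Q)\le\frac{18T}{p^2}\le0.003\,n^2\ln n.$$
So at most $0.012n^2$ further ordered pairs fail the weight condition. With probability $1-o(1)$, the set $X$ has at least $0.15n^2$ ordered pairs.

Thus, with probability $0.99-o(1)$, there are at least $0.1n^2$ good pairs. Fix such a split. At least $n/10$ vertices $x\in X$ have a partner $x'$ for which $(x,x')$ is good. Fix one partner for each of them.

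*Many pairs are hidden.* Let $A_x$ be the event that every query containing $x$ and $x'$ contains a neighbor of $x$ in $K$. For $y>0$,
$$-\ln(1-e^{-y})=\ln\Big(1+\frac1{e^y-1}\Big)\le\frac2{y^2}.$$
Harris's inequality now gives
$$\Pr(A_x)\ge\prod_{Q\ni x,x'}\big(1-(1-p)^{|Q\cap K|}\big)\ge\prod_{Q\ni x,x'}e^{-w(Q)}\ge n^{-1/4}.$$
The event $A_x$ depends only on the edges between $x$ and $K$, so these events are independent. By a Chernoff bound, at least $n^{3/4}/20$ of them occur with probability $1-o(1)$. In that case the set $P$ of hidden unordered pairs has size at least $n^{3/4}/40$.

*Hidden pairs cannot be guessed.* The set $P$ is determined by the split and the edges between $X$ and $K$. Condition on these and on the status of every other pair outside $P$. By Lemma 5, the learner's output is now fixed. The pairs of $P$ are still independent edges, each with probability $p\le1/4$. The output is therefore correct with probability at most
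$$(1-p)^{|P|}\le\exp(-n^{1/4}/160)=o(1).$$
The total success probability is at most $0.01+o(1)$, a contradiction. ∎

**Corollary 7.** *No randomized non-adaptive learner uses $O(\Delta^2\log(n/\Delta))$ queries in general. The bound fails whenever $n/\Delta\to\infty$ and $n/\Delta=n^{o(1)}$.*

*Proof.* In this range, $\min\{(n/\Delta)^2,\log n\}/\log(n/\Delta)\to\infty$. ∎

For instance, when $\Delta=\lfloor n/\sqrt{\ln n}\rfloor$, querying every pair is optimal up to a constant. The proposed bound would be $O(n^2\log\log n/\log n)$.

### 4.2 Lower Bound for Two Deterministic Rounds

The next lemma converts pairs hidden in the first round into a cost for the second.

**Lemma 8.** *Let $\mathcal Q$ be the first batch of a correct deterministic two-round learner. Let $G_0$ have maximum degree at most $\Delta-d-1$, an independent set $K$, and a clique $U$ disjoint from $K$. For each $u\in U$, let $X_u$ be a set of non-neighbors of $u$ such that every pair $\{u,x\}$ with $x\in X_u$ is hidden from $\mathcal Q$. Then, on $G_0$ with the $K$-first oracle, the second batch has at least $\sum_{u\in U}t(d,|X_u|)$ queries.*

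*Proof.* Let $\mathcal Q'$ be the second batch, and let $\mathcal Q'_u$ consist of its queries that meet $U$ exactly in $\{u\}$. These subfamilies are disjoint. It suffices to show that the intersections of the members of $\mathcal Q'_u$ with $X_u$ form a $d$-disjunct family.

Suppose they do not. Then there are $x\in X_u$ and $Y\subseteq X_u\setminus\{x\}$, with $|Y|\le d$, such that every query of $\mathcal Q'_u$ containing $x$ meets $Y$. Define
$$G=G_0+\{uy:y\in Y\},\qquad G'=G+ux.$$
Both graphs have maximum degree at most $\Delta$. On both, answer the queries of $\mathcal Q$ with the $K$-first oracle. By Lemma 5, the answers are the same as on $G_0$, so the learner submits $\mathcal Q'$.

If $Q\in\mathcal Q'\setminus\mathcal Q$ contains $u$ and $x$, it contains some $z\in Y\cup(U\setminus\{u\})$. Answer with an MIS of $G[Q]$ containing $z$. This answer omits $u$. Answer every other new query with any MIS of $G[Q]$. None of these answers contains both $u$ and $x$, so each is also an MIS of $G'[Q]$. The learner thus gives the same output on $G$ and $G'$, a contradiction. ∎

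**Theorem 9.**
$$D_2(n,\Delta)=\Omega\Big(\min\Big\{\sqrt{n\Delta^3},\ \frac{\Delta^3\log n}{\log\Delta}\Big\}\Big).$$

*Proof.* For $\Delta<16$ the claim is $\Omega(\log n)$, which follows from Proposition 1. Assume $\Delta\ge16$, and put $d=\lfloor\Delta/8\rfloor$ and $n'=n-2d\ge3n/4$. Suppose that a correct learner uses at most $T$ queries, and let $\mathcal Q$ be its first batch.

Order $V$ uniformly at random. Let $U$ be the first $d$ vertices, $W$ the next $d$, and $V'$ the remaining $n'$. In both constructions below, $U$ is a clique and is completely joined to $W$.

A *test of $u\in U$* is a pair $(Q,u)$ with $Q\in\mathcal Q$, $u\in Q$ and $Q\cap W=\varnothing$. For $y\in V'$, let $a(u,y)$ count the tests of $u$ whose query contains $y$.

Fix a query $Q$ and the positions of $u$ and $y$ in the order. Given the unordered set $W\cup\{u\}$, at most one of the $d+1$ choices of $u$ makes $(Q,u)$ a test. Given the unordered set $W\cup\{u,y\}$, at most one of the $\binom{d+2}{2}$ choices of $\{u,y\}$ makes it a test containing $y$. Hence
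$$\mathbb E[\text{total number of tests}]\le T,\qquad \mathbb E[a(u,y)]\le\frac{2T}{d^2}.\tag{1}$$

**Part I: a bound valid for all $n$.** We derive a contradiction from
$$T=\tfrac1{24}\min\{\sqrt{n'd^3},\,d^3\}.$$
Put $b=\lceil12T/d\rceil=\lceil\frac12\min\{\sqrt{n'd},d^2\}\rceil$. Then $b\le\sqrt{n'd}\le n'$ and $b\le\binom{d+2}{2}$.

To the $i$th vertex $u$ of $U$, assign the set $V_u$ of vertices in positions $(i-1)b+1,\dots,ib$ of $V'$, counted modulo $n'$. Each vertex belongs to at most
$$\kappa=\lceil db/n'\rceil\le1+\sqrt{d^3/n'}$$
of these sets. Note that $\kappa T\le d^3/12$.

Let $V_u^*=\{y\in V_u:a(u,y)\le8T/d^2\}$. By (1) and Markov's inequality, $\mathbb E|V_u^*|\ge3b/4$. For a test $\tau=(Q,u)$, put $S_\tau=Q\cap V_u^*$. Every vertex belongs to $S_\tau$ for at most $8\kappa T/d^2\le d$ tests $\tau$.

Next, split $V'$ uniformly at random into $X$ and $K'$. Obtain $X_u$ from $V_u^*\cap X$ by deleting $S_\tau$ for every test $\tau$ of $u$ such that $S_\tau$ is unbalanced. Lemma 3 and (1) give
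$$\mathbb E\sum_{u\in U}|X_u|\ge\tfrac38db-3T\ge\tfrac32T.$$
Fix an outcome with $\sum_u|X_u|>T$.

For every balanced $S_\tau$, join each vertex of $S_\tau\cap X$ to one vertex of $S_\tau\cap K'$, using each of the latter at most three times. Together with the edges at $U$, this defines $G_0$. Its maximum degree is at most $3d\le\Delta-d-1$, and $K=W\cup K'$ is independent.

Consider $x\in X_u$ and a query $Q\in\mathcal Q$ containing $u$ and $x$. If $Q$ meets $W$, it contains a neighbor of $u$ in $K$. Otherwise $\tau=(Q,u)$ is a test and $x\in S_\tau$. Since $x$ was not deleted, $S_\tau$ is balanced, so $Q$ contains a neighbor of $x$ in $K$. Thus $\{u,x\}$ is hidden.

Since $|X_u|\le b\le\binom{d+2}{2}$, Lemmas 8 and 2 force at least $\sum_u|X_u|>T$ queries in the second round. This contradiction proves
$$D_2=\Omega(\min\{\sqrt{n\Delta^3},\Delta^3\}),$$
which is the theorem when $n<\Delta^5$.

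**Part II: $n\ge\Delta^5$.** Put $M=\lfloor n/(4d^2)\rfloor$, and suppose that $T<\frac d2\,t(d,M)$. By (1), we can fix $U$ and $W$ so that there are at most $T$ tests. At least $d/2$ vertices $u\in U$ then have fewer than $t(d,M)$ tests each.

For each such $u$, perform the following operation $M$ times. Take any $M$ unused vertices of $V'$. The tests of $u$ are not $d$-disjunct on them. So they contain a vertex $x$ and a set $Y\not\ni x$, with $|Y|\le d$, such that every test of $u$ containing $x$ meets $Y$. Add $x$ to $X_u$, join $x$ to all of $Y$, and mark $\{x\}\cup Y$ as used. At most $dM(d+1)\le n/2$ vertices are ever used, so $M$ unused vertices are always available. For the other $u\in U$, set $X_u=\varnothing$.

The resulting graph has maximum degree at most $2d$. The union $K$ of $W$ and all the sets $Y$ is independent, and every pair $\{u,x\}$ with $x\in X_u$ is hidden. Lemma 8 forces at least $\frac d2\,t(d,M)>T$ queries, a contradiction.

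Hence $D_2\ge\frac d2\,t(d,M)$. Since $M\ge n/\Delta^2\ge\max\{d^3,n^{3/5}\}$, Lemma 2 gives $t(d,M)=\Omega(d^2\log n/\log d)$. ∎

## 5 Three-round Query Design

The learner maintains the *candidate graph* $H$, whose edges are the pairs that have not yet occurred together in an answer. Always $G\subseteq H$. An edge of $H$ outside $G$ is *false*. Every step uses the following consequence of maximality.

> **Isolation rule.** If $u,v\in Q$ and neither has a $G$-neighbor in $Q$, then both belong to the answer. The pair $uv$ is therefore removed from $H$.

Step 1 gives $H$ an orientation of small out-degree. Step 2 reduces the in-degrees. Step 3 removes the remaining false edges.

### 5.1 Step 1: Bound the Out-degrees

**Definition 10 (List separating system).** A family $\mathcal Q$ is a *$k$-list separating system* if one can assign a list $B(u,N)$ of fewer than $k$ vertices to each vertex $u$ and each $N\subseteq V\setminus\{u\}$ with $|N|\le\Delta$, so that the following holds.

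For all distinct $u,v$ and all $N_u,N_v\subseteq V\setminus\{u,v\}$ of size at most $\Delta$, if $v\notin B(u,N_u)$ and $u\notin B(v,N_v)$, then some $Q\in\mathcal Q$ contains $u,v$ and misses $N_u\cup N_v$.

**Proposition 11.** *For every integer $1\le k\le\Delta$, there is a $k$-list separating system with $O(\Delta^3L/k)$ members.*

*Proof.* Put $p=1/(16\Delta)$, $T=\lceil32\Delta L/(kp^2)\rceil$ and $\mu=Tp^2\ge32\Delta L/k$. Sample $Q_1,\dots,Q_T$ by including each vertex in each set independently with probability $p$.

Let $B(u,N)$ consist of the vertices $v\notin N\cup\{u\}$ for which at least $\mu/4$ sampled sets contain $u,v$ and meet $N$. Fix $u$, $N$, and a $k$-set $Z$ disjoint from $N\cup\{u\}$. Define
$$Y_i=\mathbf 1[u\in Q_i]\cdot\mathbf 1[Q_i\cap N\ne\varnothing]\cdot|Q_i\cap Z|.$$
The three factors are independent. Since $e^{(e-1)z}-1\le2z$ for $0\le z\le1/16$,
$$\mathbb Ee^{Y_i}\le1+p\cdot p\Delta\cdot\big((1+(e-1)p)^k-1\big)\le1+\frac{p^2k}{8}.$$
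If $Z\subseteq B(u,N)$, then $\sum_iY_i\ge\mu k/4$. By Markov's inequality applied to $\exp(\sum_iY_i)$, this has probability at most $e^{-\mu k/8}\le e^{-4\Delta L}$. There are at most $e^{3\Delta L}$ triples $(u,N,Z)$. So, with probability at least $1-e^{-2}$, every list has fewer than $k$ vertices.

Call a pair *rare* if fewer than $\mu/2$ sampled sets contain it. By a Chernoff bound, the expected number of rare pairs is at most
$$\tfrac12n^2e^{-\mu/8}\le\tfrac12n^2e^{-4L}\le\Delta^2/100.$$
We can therefore fix a sample in which all lists have fewer than $k$ vertices and at most $\Delta^2$ pairs are rare. Add each rare pair as a two-element query.

It remains to check Definition 10. A rare pair is served by its own query. Any other pair $u,v$ lies in at least $\mu/2$ sampled sets. Under the hypotheses of the definition, fewer than $\mu/4$ of them meet $N_u$ and fewer than $\mu/4$ meet $N_v$. One of them misses both. ∎

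**Lemma 12.** *After a $k$-list separating system has been queried, the false edges admit an orientation with all out-degrees less than $k$.*

*Proof.* By Definition 10 and the isolation rule, each false edge $uv$ satisfies $v\in B(u,N_G(u))$ or $u\in B(v,N_G(v))$. Direct it from $u$ to $v$ in the first case, and from $v$ to $u$ otherwise. ∎

The learner does not know this orientation, but it can compute a substitute. Take $k=\Delta$. Any $j$ vertices span at most $j\Delta/2$ true edges and at most $j\Delta$ false edges. Hence every nonempty subgraph of $H$ has a vertex of degree at most $3\Delta$. Repeatedly delete such a vertex and direct its remaining edges away from it. This orients $H$ with out-degrees at most $3\Delta$.

### 5.2 Step 2: Bound the In-degrees

Fix the graph $H$ and the orientation from Step 1. A vertex may still have many in-neighbors. We run group tests on all in-neighborhoods in parallel, using queries that induce disjoint stars in $H$. A leaf of such a star has no other neighbor that could conceal it.

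**Definition 13 (Star separating system).** A family $\mathcal Q$ is a *star separating system* for $H$ if the following holds. For every vertex $v$ and all disjoint $N,Z\subseteq\mathrm{In}(v)$ with $|N|\le\Delta$ and $|Z|=\Delta$, there are $Q\in\mathcal Q$ and $u\in Z\cap Q$ such that
$$N_H(u)\cap Q=\{v\},\qquad Q\cap(N\cup\mathrm{Out}(v))=\varnothing.$$

**Proposition 14.** *If all out-degrees of $H$ are at most $3\Delta$, then $H$ has a star separating system with at most $\lceil2048\Delta^2L\rceil$ members.*

*Proof.* Form $S\subseteq V$ by including each vertex independently with probability $p=1/(16\Delta)$. Call $v\in S$ a *center* if $\mathrm{Out}(v)\cap S=\varnothing$. Call $u\in S$ a *leaf* if $\mathrm{Out}(u)\cap S$ consists of exactly one vertex and that vertex is a center. Let $Q(S)$ be the set of centers and leaves.

Fix $v,N,Z$ as in Definition 13. For $u\in Z$, let $A_u$ be the event that $u,v\in S$ and $S$ misses
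$$(\mathrm{Out}(u)\setminus\{v\})\cup\mathrm{Out}(v)\cup N\cup(Z\setminus\{u\}).$$
This set has at most $8\Delta$ elements and contains neither $u$ nor $v$. Hence $\Pr(A_u)\ge p^2(1-8\Delta p)=p^2/2$.

On $A_u$, the vertex $v$ is a center and $u$ is a leaf. Any in-neighbor of $u$ has the non-center $u$ among its sampled out-neighbors, so it is not in $Q(S)$. Thus $Q(S)$ and $u$ satisfy Definition 13.

The events $A_u$ are disjoint, so one of them occurs with probability at least $\Delta p^2/2=1/(512\Delta)$. Take $\lceil2048\Delta^2L\rceil$ independent samples. They all fail for a given triple $(v,N,Z)$ with probability at most $e^{-4\Delta L}$. A union bound over at most $e^{3\Delta L}$ triples completes the proof. ∎

**Lemma 15.** *After this system has been queried, the new candidate graph $H'$ has maximum degree less than $5\Delta$.*

*Proof.* Suppose that $\Delta$ false edges directed into $v$ survive. Let $Z$ be the set of their tails, and let $N=N_G(v)\cap\mathrm{In}(v)$. Take $Q$ and $u$ from Definition 13.

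Since $G\subseteq H$ and $uv$ is false, $u$ has no $G$-neighbor in $Q$. Neither does $v$, because $N_G(v)\subseteq N\cup\mathrm{Out}(v)$. The isolation rule removes $uv$, a contradiction.

Each vertex therefore has fewer than $\Delta$ false incoming edges, at most $\Delta$ true incoming edges, and at most $3\Delta$ outgoing edges. ∎

### 5.3 Step 3: Remove the Remaining False Edges

A *strong edge coloring* partitions the edges of a graph into induced matchings. As in Kocaoglu et al. (2017) and Xu and Zhang (2025), all pairs of one color can be tested together.

**Lemma 16.** *Let $J$ be an induced subgraph of the candidate graph, with maximum degree at most $h$. One round of at most $2h^2$ queries removes every false edge of $J$.*

*Proof.* Say that two edges conflict if they share an endpoint or are joined by an edge. Each edge conflicts with at most $2h(h-1)$ others. Greedy coloring therefore gives a strong edge coloring with at most $2h^2$ colors. For each color, query the set $Q$ of endpoints of its edges. The candidate graph induces a matching on $Q$, so both endpoints of each false edge of this color are isolated in $G[Q]$. ∎

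**Algorithm 1: Learning $G$ in three rounds**

1. Query a $\Delta$-list separating system. Orient the candidate graph $H$ with out-degrees at most $3\Delta$.
2. Query a star separating system for $H$, obtaining the candidate graph $H'$.
3. Apply Lemma 16 to $H'$, and output the resulting candidate graph.

**Theorem 17.** $D_3(n,\Delta)=O(\Delta^2L)$.

*Proof.* The first two rounds of Algorithm 1 use $O(\Delta^2L)$ queries by Propositions 11 and 14. By Lemmas 15 and 16, the third uses at most $50\Delta^2$ queries and leaves no false edge. ∎

## 6 Two-round Query Design

With only two rounds, Step 2 is unavailable. We instead query the candidate edges at high-degree vertices individually.

**Lemma 18.** *If the candidate graph has $f$ false edges, one further round of at most $8\Delta^2+4f$ queries determines $G$. The learner need not know $f$.*

*Proof.* Let $A$ be the set of vertices whose candidate degree exceeds $2\Delta$. More than half of the candidate edges at each such vertex are false. The candidate degrees in $A$ therefore sum to at most $4f$. Query each candidate edge meeting $A$ as a two-element set. In the same round, apply Lemma 16 to $H[V\setminus A]$ with $h=2\Delta$. ∎

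### 6.1 Deterministic Design

**Theorem 19.** $D_2(n,\Delta)=O(\min\{\sqrt{n\Delta^3L},\ \Delta^3L\})$.

*Proof.* Query a $k$-list separating system and apply Lemma 18. By Lemma 12, $f\le n(k-1)$. The total number of queries is
$$O\big(\Delta^3L/k+n(k-1)+\Delta^2\big).$$
Take $k=\lceil\sqrt{\Delta^3L/n}\,\rceil$, which is at most $\Delta$ because $L\le n/\Delta$. If $n\ge\Delta^3L$, then $k=1$ and the cost is $O(\Delta^3L)$. Otherwise, each term is $O(\sqrt{n\Delta^3L})$. ∎

### 6.2 Randomized Design

**Theorem 20.** $R_2(n,\Delta)=O(\Delta^2L)$. *The learner can be chosen so that it either outputs $G$ or reports failure.*

*Proof.* Query $\lceil64\Delta^2L\rceil$ random sets, including each vertex in each set independently with probability $p=1/(4\Delta)$. For a fixed non-edge, one query isolates both endpoints with probability at least $p^2(1-2\Delta p)=1/(32\Delta^2)$. Hence, for every oracle,
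$$\mathbb Ef\le\tfrac12n^2e^{-2L}<\Delta^2/14.$$
Perform the round from Lemma 18 if it has at most $12\Delta^2$ queries, and report failure otherwise. By Markov's inequality, the failure probability is less than $1/14$. ∎

Combining the upper and lower bounds gives the value of each round.

**Corollary 21.**

1. *The least number of rounds that permits $O(\Delta^2L)$ queries for all $n$ and $\Delta$ is two for randomized learners and three for deterministic learners.*
2. *If $\Delta\to\infty$ and $n/\Delta\to\infty$, then $D_2/D_3\to\infty$.*
3. *If $\Delta=\lfloor n^\alpha\rfloor$ for a fixed $0<\alpha<1$, then*
$$D_1=n^{\min\{2,\,3\alpha\}+o(1)},\qquad D_2=n^{\min\{(1+3\alpha)/2,\,3\alpha\}+o(1)},\qquad D_r=n^{2\alpha+o(1)}\quad(r\ge3).$$

*Proof.* Theorem 9 gives
$$\frac{D_2}{\Delta^2L}=\Omega\Big(\min\Big\{\frac{\sqrt{n/\Delta}}{L},\frac{\Delta}{\log\Delta}\Big\}\Big).$$
With Theorem 17, this proves part 2 and the deterministic half of part 1. The randomized half follows from Theorems 6 and 20. Part 3 follows by substituting into Table 1. ∎

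## 7 Conclusion

We have determined, within a factor $O(\log\Delta)$, how many MIS queries are needed to learn a graph in any given number of rounds. The bound for one randomized round is tight up to a constant and rules out the rate that Michel and Scott asked about. Deterministic learners have three regimes, corresponding to one, two, and at least three rounds.

The following questions are not settled here.

- **Logarithmic factors for two rounds.** Our bounds differ by $O(\sqrt L)$ when $n\le\Delta^3$. For large $n$ they differ by $O(\log\Delta)$, the same factor that separates the classical bounds for disjunct families.
- **Explicit designs.** Propositions 11 and 14 use the probabilistic method. All other steps run in polynomial time, but we do not give a deterministic polynomial-time construction of these two systems.
- **Unknown degree.** Our designs take $\Delta$ as input. Guessing it by doubling adds rounds, and we have not determined the resulting trade-off.

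## References

H. Abasi and N. H. Bshouty. On learning graphs with edge-detecting queries. *ALT*, 2019.

N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.

N. Alon, R. Beigel, S. Kasif, S. Rudich and B. Sudakov. Learning a hidden matching. *SIAM Journal on Computing* 33, 2004.

D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *Journal of Computer and System Sciences* 74, 2008.

A. De Bonis, L. Gąsieniec and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM Journal on Computing* 34, 2005.

A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problems of Information Transmission* 18, 1982.

Z. Füredi. On $r$-cover-free families. *Journal of Combinatorial Theory, Series A* 73, 1996.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

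J. Harviainen and P. Parviainen. Graph reconstruction with a connected components oracle. arXiv:2509.05002, 2025.

P. Indyk, H. Q. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.

M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

C. Konrad, C. O'Sullivan and V. Traistaru. Graph reconstruction via MIS queries. *ITCS*, 2025. arXiv:2401.05845.

D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma and M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. *ACM Transactions on Algorithms* 16, 2020.

L. Michel and A. Scott. Lower bounds for graph reconstruction with maximal independent set queries. arXiv:2404.03472, 2024.

H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.
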